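# The size of probabilistic models for Hybrid Generative-Discriminative estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid classifiers are often trained on a convex combination of the joint and conditional log-likelihoods. We ask how large a probabilistic model must be for this estimator, with a fixed weight $0<\lambda<1$, to be its maximum likelihood estimator, even to first order. For the full parameter vector of a two-class exponential-family classifier on a finite input space, we find the exact answer. Naive Bayes with $d$ binary features needs $2^d+d$ parameters, against $2d+1$ for generative training. For two symmetric spherical Gaussian classes in dimension $d\ge2$, no regular, light-tailed, finite-dimensional model suffices, with one exception: at $\lambda=2/3$ we construct an exact model with $d$ parameters. In the regular models excluded by these bounds, the asymptotic covariance of the hybrid can be reduced, at the same asymptotic bias, on a dense open set of parameters.

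## 1 Introduction

A generative classifier can be fitted with its joint likelihood or with its conditional likelihood. The first choice has the smaller variance when the model is right, and the second has the smaller asymptotic loss when it is wrong [1, 2, 3]. A popular compromise maximizes a convex combination of the two log-likelihoods [4, 5]. We call it the *interpolation estimator*.

Each extreme is a maximum likelihood (ML) estimator in a small model [6]. Lasserre, Bishop and Minka [7] objected that the interpolation is not derived from a model, and replaced it by a model with about twice as many parameters. Bouchard [8] replied with a model that has no additional parameters and is meant to produce the interpolation estimators. He then studied the bias and variance of hybrid methods as estimators in such models. Later work refined the risk analysis [9] and treated tuned weights [10], viewing the interpolation as an M-estimator. To our knowledge, no lower bound is known on the size of a model that produces it. The question matters for the bias-variance tradeoff: an estimator that is inefficient in a model can be replaced there by one with the same limit and a smaller covariance.

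We show that the construction of [8] does not produce the interpolation estimator, and we find the cost of a correct construction for a fixed weight. For two-class exponential families on a finite input space, a model that reproduces the full parameter vector must leave the input distribution locally unrestricted. For the Gaussian classifier used in the simulations of [8], a regular light-tailed model exists only for the weight $2/3$.

Asking which models have a given ML estimator goes back to Gauss; see [11] for location and scale families. The closest idea that we use is the universal least favorable submodel of van der Laan and Gruber [12], which is obtained by flowing along an influence function. Here there are several flows, and our task is to compute how far they are from commuting. We rely on the orbit theorem [13, 14, 15] and on an invariance theorem of Bony [16].

Section 2 defines the problem and examines the model of [8]. Section 3 treats finite input spaces, and Section 4 the Gaussian classifier.

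## 2 Models for the interpolation estimator

We observe $n$ i.i.d. labelled points $(x_i,c_i)$. Throughout, $0<\lambda<1$ is fixed and $\kappa=1-\lambda$. Given a generative model $\mathbf P(x,c|\theta)$, put

$$\ell_\theta(x,c)=\lambda\log \mathbf P(x,c|\theta)+\kappa\log \mathbf P(c|x,\theta),\qquad \psi_\theta=\nabla_\theta\ell_\theta .$$

The interpolation estimator $\hat\theta_\lambda$ maximizes $\sum_i\ell_\theta(x_i,c_i)=\lambda L_G(\theta)+\kappa L_D(\theta)$. Under a data distribution $q$ it converges to the maximizer $\theta^*_\lambda(q)$ of $\mathbb E_q\ell_\theta$. We consider two settings.

**Finite case.** The input space $\mathcal X$ is finite and $c\in\{0,1\}$. Let $V\subset\mathbb R^{\mathcal X}$ be an $m$-dimensional space of functions that contains the constants and separates points. For fixed weights $\nu>0$,

$$\mathbf P(x,c|\theta)=\nu(x)e^{u(x)+cw(x)},\qquad u,w\in V .$$

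Normalization determines the constant term of $u$, so $\theta=(u,w)$ has $2m-1$ free coordinates. The classifier is $\mathbf P(1|x,\theta)=\sigma(w(x))$, where $\sigma$ is the logistic function, and

$$\ell_\theta=\lambda\log\nu+\lambda u+cw-\kappa\log(1+e^{w}).\tag{1}$$

Naive Bayes corresponds to $\mathcal X=\{0,1\}^d$ and the affine functions, with $m=d+1$. Categorical features and class-conditional Markov random fields on a common graph are also covered.

**Gaussian case.** As in [8], $x\in\mathbb R^d$, $c=\pm1$ and $\mathbf P(x,c|\theta)=\frac12\mathcal N(x;c\theta,I)$. With $z=cx$, and dropping terms free of $\theta$,

$$\ell_\theta=\theta\cdot z-\kappa\log\cosh(\theta\cdot z)-\tfrac\lambda2|\theta|^2,\qquad \psi_\theta=\big(1-\kappa\tanh(\theta\cdot z)\big)z-\lambda\theta.\tag{2}$$

Data distributions are assumed positive in the finite case, and of finite variance in the Gaussian case. Then $\theta_\lambda^*(q)$ exists and is unique, by strict concavity and coercivity.

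**The existing construction.** The model of [8] has likelihood

$$\mathbf Q^{(2)}=(1-\lambda')\,\mathbf U(X)\,e^{L_D(\theta)}+\lambda' e^{L_G(\theta)},$$

where $\mathbf U(X)>0$ does not depend on $\theta$. It is shown there that $\hat\theta_\lambda$ solves the likelihood equation for a suitable data-dependent $\lambda'$. In general this stationary point is not the maximum.

**Proposition 1** *For every $\lambda'\in[0,1]$, every maximizer of $\mathbf Q^{(2)}$ has $L_D\ge\sup L_D-\log2$ or $L_G\ge\sup L_G-\log 2$. Suppose that the generative limit does not maximize the expected conditional log-likelihood. Then almost surely, for large $n$, there is no $\lambda'$ for which $\hat\theta_\lambda$ maximizes $\mathbf Q^{(2)}$.*

**Proof** At a maximizer, the sum of the two terms is at least the supremum of either term. The larger term is therefore at least half of its own supremum.

At $\theta_\lambda^*$, a positive combination of the gradients of the two expected log-likelihoods vanishes. If one gradient vanished, both would. By concavity $\theta^*_\lambda$ would then maximize both functions, contrary to the hypothesis. So it maximizes neither, and by the law of large numbers $\hat\theta_\lambda$ falls short of both suprema by order $n$. $\square$

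**Regular models.** We now allow any smooth model. It may have nuisance parameters, and it need not contain $\mathbf P$ or share its conditional distributions.

**Definition 1** A *regular model* with $N$ parameters is a family of distributions $q_\eta$, with $\eta$ in an open subset of $\mathbb R^N$, having densities $e^{f_\eta}$ with respect to a fixed measure of full support, such that:

1. $f_\eta$ is $C^\infty$ in $\eta$, and $f_\eta$ and its derivatives are continuous in $(x,c)$;
2. the scores $\nabla_\eta f_\eta$ are centred, with finite nonsingular covariance $I(\eta)$;
3. in the Gaussian case, $\mathbb E_\eta e^{t|x|}<\infty$ for all $t$, the map $(\eta,\theta)\mapsto\mathbb E_\eta\psi_\theta$ is $C^\infty$, and its first derivatives can be taken under the integral.

Write $\theta(\eta)=\theta^*_\lambda(q_\eta)$, $\psi=\psi_{\theta(\eta)}$, $J=-\mathbb E_\eta\nabla_\theta\psi$ and $K=\mathbb E_\eta\psi\psi^T$. The estimator $\hat\theta_\lambda$ has influence function $J^{-1}\psi$ and asymptotic covariance $\Sigma=J^{-1}KJ^{-1}$ [17]. By the implicit function theorem, $\theta(\eta)$ is smooth and

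$$\partial_\eta\theta=J^{-1}\,\mathbb E_\eta[\psi\,\nabla_\eta f_\eta^T].\tag{3}$$

If $\hat\eta$ is an efficient estimator of $\eta$, then $\theta(\hat\eta)$ has the same limit as $\hat\theta_\lambda$, and so the same asymptotic bias. Its asymptotic covariance is the Cramér-Rao bound $\Sigma_0=\partial_\eta\theta\,I^{-1}\partial_\eta\theta^T$.

**Definition 2** The interpolation is *efficient* at $\eta$ if $\Sigma=\Sigma_0$. A regular model *realizes* the interpolation if this holds on some nonempty open set of parameters.

**Proposition 2** *Let $\Pi$ be the projection in $L^2(q_\eta)$ onto the span of the scores. Then*

$$\Sigma-\Sigma_0=J^{-1}\operatorname{Cov}(\psi-\Pi\psi)J^{-1}.\tag{4}$$

*The set of parameters where the interpolation is efficient is closed. On its interior, for every vector $a$, there is a smooth vector field $\xi_a$ on the parameter space such that $\xi_af=a\cdot\psi$ at every $(x,c)$.*

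**Proof** Equation (4) follows from (3). Efficiency thus means that each $a\cdot\psi$ is a linear combination of scores almost everywhere, and hence everywhere by continuity and full support. Near a given $\eta$, choose $N$ sample points at which the score vectors are linearly independent. They determine the coefficients of the combination as smooth functions of $\eta$. Equality at the other sample points is a closed condition. $\square$

Realization is a weak requirement. It holds whenever $\hat\theta_\lambda$ agrees with a smooth function of $\hat\eta$ up to $o_P(n^{-1/2})$ under the model, because the influence functions then coincide. The table gives the smallest number of parameters. Its outer columns are the usual ML models, with only $w$ estimated at $\lambda=0$ in the finite case. The middle column is proved below.

| classifier | $\lambda=0$ | $0<\lambda<1$ | $\lambda=1$ |
|---|---|---|---|
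| finite case | $m$ | $\lvert\mathcal X\rvert+m-1$ | $2m-1$ |
| binary Naive Bayes | $d+1$ | $2^d+d$ | $2d+1$ |
| Gaussian case, $d\ge2$ | $d$ | $d$ if $\lambda=2/3$; otherwise no regular model | $d$ |

## 3 Theoretical results

This section concerns the finite case. It is convenient to drop normalization. Write a positive measure as $q(x,c)=e^{h(x)+c\beta(x)}$, with $(h,\beta)\in\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal X}$, and let $q_X$ be its input marginal. Put $\pi=\nu e^u(1+e^w)$, and let $(u(q),w(q))$ maximize $\sum q\,\ell_{(u,w)}-\lambda\sum\pi$ over all of $V^2$, with $\ell$ given by (1).

This function is coercive and has a negative definite Hessian. Its maximizer is therefore real-analytic in $(h,\beta)$, and is the unique solution of

$$\sum_x v\,(q_X-\pi)=0,\qquad \sum_x v\,\big[q(\cdot,1)-\sigma(w)(\kappa q_X+\lambda\pi)\big]=0\qquad(v\in V).\tag{5}$$

Taking $v=1$ shows that it equals $\theta_\lambda^*(q)$ when $q$ is a probability distribution. Rescaling $q$ does not change $w(q)$.

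By (1), the constants and the components of $\psi$ span the same space as the functions $v(x)$ and $(c-\kappa\sigma(w(x)))v(x)$, $v\in V$. Viewed as directions for $\log q$, these functions are the analytic vector fields

$$U_v=(v,0),\qquad W_v(q)=\big(-\kappa\sigma(w(q))v,\ v\big)$$

in the coordinates $(h,\beta)$. Let $\mathcal T(q)$ be the span at $q$ of these fields and all their iterated Lie brackets. Clearly $\mathcal T(q)\subset\mathbb R^{\mathcal X}\times V$. We shall prove equality at every point. Equality at a generic point would not suffice, since a small model could lie in the exceptional set.

The main device is to tilt $q$ until only $m$ inputs matter. Fix $\tau\in V$ that is negative and injective on $\mathcal X$. Scan $\mathcal X$ by decreasing $\tau$, and keep a point if its evaluation functional on $V$ is linearly independent of those already kept. The kept set $B$ has $m$ points, and $V$ has a basis $(\varphi_b)_{b\in B}$ with $\varphi_b(b')=1_{\{b=b'\}}$ on $B$. By construction,

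$$x\notin B,\ \ \varphi_b(x)\ne0\quad\Longrightarrow\quad\tau(x)<\tau(b).\tag{6}$$

**Lemma 1** *Given $q=(h,\beta)$, let $\omega$ and $u_0$ be the elements of $V$ that agree on $B$ with $\beta$ and $h-\log\nu$ respectively. Let $\pi_0=\nu e^{u_0}(1+e^\omega)$. As $\rho\to\infty$, $w^\rho=w(e^{\rho\tau}q)$ tends to $\omega$. Moreover, for $b\in B$,*

$$q_X(b)\big[\sigma(w^\rho(b))-\sigma(\omega(b))\big]=\sum_{x\notin B}\varphi_b(x)e^{\rho(\tau(x)-\tau(b))}\big[R_b(x)+o(1)\big],\tag{7}$$

*where*

$$R_b(x)=q_X(x)\big[\sigma(\beta(x))-\kappa\sigma(\omega(x))-\lambda\sigma(\omega(b))\big]-\lambda\pi_0(x)\big[\sigma(\omega(x))-\sigma(\omega(b))\big].$$

**Proof** Write $\pi=e^{\rho\tau}\tilde\pi$, and put $E_1=q_X-\tilde\pi$ and $E_2=q(\cdot,1)-\sigma(w)(\kappa q_X+\lambda\tilde\pi)$. Equations (5) for $e^{\rho\tau}q$, with $v=\varphi_b$, become

$$E_i(b)+\sum_{x\notin B}\varphi_b(x)e^{\rho(\tau(x)-\tau(b))}E_i(x)=0\qquad(i=1,2;\ b\in B).$$

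Take $(\tilde\pi(b),w(b))_{b\in B}$ as unknowns. They determine $\tilde\pi$ and $w$ everywhere, smoothly and independently of $\rho$. By (6), the coefficients in the sums tend to zero. With these coefficients set to zero, the solution is $\tilde\pi=\pi_0$, $w=\omega$, and the Jacobian is triangular with nonzero diagonal. The implicit function theorem and uniqueness in (5) give convergence to this solution. To obtain (7), multiply the first equation by $\lambda\sigma(w^\rho(b))$ and subtract the second. $\square$

We use the orbit theorem in the following form [13, 14], [15, Chapter 5]. For a family of analytic vector fields, the set reachable from a point by concatenating their flows is an immersed submanifold. Its tangent space is spanned by the fields and their iterated brackets. It follows that if a smooth field takes its values in $\mathcal T$, then its flow preserves each orbit and carries $\mathcal T$ to $\mathcal T$.

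**Proposition 3** *$\mathcal T(q)=\mathbb R^{\mathcal X}\times V$ for every positive $q$.*

**Proof** Let $\mathcal E(q)=\{g:(g,0)\in\mathcal T(q)\}$, which contains $V$. Since $W_v(q)\in\mathcal T(q)$, it suffices to show that $\mathcal E(q)=\mathbb R^{\mathcal X}$. Suppose that some $\mu\neq0$ is orthogonal to $\mathcal E(q)$, and let $Z$ be its support.

*Step 1: a family of measures with the same $\mathcal E$.* The flow of $U_t$ is a translation. Hence $\mathcal T(e^tq)=\mathcal T(q)$ and $W_v(e^tq)\in\mathcal T(q)$ for all $t,v\in V$. Take $t=\rho\tau$ and let $\rho\to\infty$. By Lemma 1, the field

$$Y_v=(-\kappa\sigma(\omega)v,\ v)$$

takes its values in $\mathcal T$ at every point, where $\omega$ interpolates $\beta$ on $B$. Its time-one flow adds $v$ to both $\beta$ and $\omega$, and preserves $h+\kappa\log(1+e^\omega)$. The differential of this flow fixes every vector $(g,0)$. So $\mathcal E$ is constant on a family through $q$ of the form

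$$q_\omega(x,c)=e^{h_0(x)}\,(1+e^{\omega(x)})^{-\kappa}\,e^{c(\omega(x)+r(x))},\qquad\omega\in V,\tag{8}$$

where $h_0$ and $r$ are fixed and $r=0$ on $B$. From now on let $w^\rho=w(e^{\rho\tau}q_\omega)$. The vector $W_v(e^{\rho\tau}q_\omega)-Y_v(q_\omega)$ belongs to $\mathcal T(q_\omega)$ and has second component zero. Therefore

$$\sum_x\mu(x)v(x)\big[\sigma(w^\rho(x))-\sigma(\omega(x))\big]=0\qquad\text{for all }\rho\text{ and all }v,\omega\in V.\tag{9}$$

*Step 2: $w^\rho=\omega$ on $Z$.* Let $v_1,\dots,v_k$ be a basis of the restriction $V|_Z$. Consider the map $w\mapsto(\sum_x\mu v_i\sigma(w))_{i\le k}$ on $V|_Z$. By the Cauchy-Binet formula, its Jacobian determinant is

$$\sum_{Z'\subset Z,\ |Z'|=k}\det\big(v_i(x)\big)_{i\le k,\,x\in Z'}^2\ \prod_{x\in Z'}\mu(x)\sigma'(w(x)).$$

Among the sets $Z'$ with nonzero minor, exactly one maximizes $\sum_{Z'}\tau$, because a matroid with distinct weights has a unique heaviest basis. At $w=t\tau$ with $t\to\infty$ we have $\sigma'(w)\sim e^{t\tau}$, so the term of this set dominates. The determinant is thus nonzero for all $\omega$ in a nonempty open subset of $V$. For such $\omega$, local injectivity, (9) and $w^\rho\to\omega$ give

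$$w^\rho=\omega\ \text{ on }Z\quad\text{for all large }\rho.\tag{10}$$

*Step 3: the leading term of $w^\rho-\omega$.* Fix $y\in Z$. Since $\mu\perp V$, the indicator of $y$ is not in $V$. Call $b\in B$ *active* if $\varphi_b(y)\neq0$ and $\varphi_b$ is nonzero somewhere outside $B$. Active points exist. If $y\in B$, then $y$ is active because $\varphi_y$ is not its indicator. If $y\notin B$, use $\sum_b\varphi_b(y)=1$.

For active $b$, let $x_b$ maximize $\tau$ among the points $x\notin B$ with $\varphi_b(x)\ne0$. Let $\gamma$ be the smallest value of $\tau(b)-\tau(x_b)$, and let $B_0$ be the set of active points attaining it. The points $x_b$, $b\in B_0$, are distinct, because $\tau(x_b)=\tau(b)-\gamma$.

Now expand $w^\rho-\omega$ in the basis $(\varphi_b)$ and evaluate at $y$. By (7), inactive points contribute nothing, and

$$\lim_{\rho\to\infty}e^{\rho\gamma}\big(w^\rho(y)-\omega(y)\big)=A(\omega):=\sum_{b\in B_0}\frac{\varphi_b(y)\varphi_b(x_b)R_b(x_b)}{q_X(b)\,\sigma'(\omega(b))},$$

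with all quantities computed from $q_\omega$. The function $A$ is real-analytic on $V$. By (10) it vanishes on an open set, so $A\equiv0$.

*Step 4: $A$ has a branch point.* Fix $b\in B_0$ and write $x=x_b$. The first square bracket in $R_b(x)$ is

$$\sigma(\omega(x)+r(x))-\kappa\sigma(\omega(x))-\lambda\sigma(\omega(b)).$$

It is not identically zero, since $\lambda>0$ and the values $\omega(x)$ and $\omega(b)$ can be chosen independently. Choose $\omega_1\in V$, injective on $\mathcal X$, at which it is nonzero. Put $\omega=\omega_1+\log\zeta$ for $\zeta>0$.

By (8), $A$ is a sum of rational functions of $\zeta$ multiplied by real powers of the factors $1+\zeta e^{\omega_1(x')}$, $x'\in\mathcal X$. It therefore continues analytically to the upper half-plane. Non-integer powers arise from points $x'\in B$, through $\pi_0$ and the denominators, and from the factors $q_X(x_{b'})$, $b'\in B_0$. Since $x\notin B$ and the points $x_{b'}$ are distinct, the only non-integer power with $x'=x$ is the one in $q_X(x_b)$. Since $\omega_1$ is injective, near $\zeta_0=-e^{-\omega_1(x)}$ we have

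$$A=(1+\zeta e^{\omega_1(x)})^{-\kappa}A_1(\zeta)+A_2(\zeta),$$

with $A_1$ and $A_2$ meromorphic at $\zeta_0$. The choice of $\omega_1$ ensures that $A_1\not\equiv0$. Then $A\equiv0$ would make $(1+\zeta e^{\omega_1(x)})^{-\kappa}$ meromorphic at $\zeta_0$, which is impossible for $0<\kappa<1$. $\square$

We can now state the main lower bound.

**Theorem 1** (*regular models*) *In the finite case, the smallest regular model that realizes the interpolation has $|\mathcal X|+m-1$ parameters. For binary Naive Bayes this number is $2^d+d$.*

**Proof** On a small open set of efficient parameters, the functions $\log q_\eta+t$, $t\in\mathbb R$, form a submanifold of dimension $N+1$. By Proposition 2, the fields $U_v$ and $W_v$ are tangent to it, and hence so are their brackets. Proposition 3 gives $N+1\ge|\mathcal X|+m$.

Conversely, consider the distributions $e^{h(x)+c\beta(x)}$ with $h$ arbitrary and $\beta\in V$. They form an exponential family with $|\mathcal X|+m-1$ parameters. Its scores are all the centred functions $g(x)+cv(x)$ with $v\in V$. These include the components of $\psi$, so (4) vanishes everywhere. $\square$

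The model attaining the bound is logistic regression with an unrestricted input distribution. Every smaller model leaves room for improvement. In [8], the contribution of variance to the classification loss is measured by $\operatorname{tr}(J_D\Sigma)/2n$, where $J_D=-\mathbb E\nabla^2_\theta\log\mathbf P(c|x,\theta)$.

**Corollary 1** (*same bias, smaller variance*) *In the finite case, take any regular model with fewer than $|\mathcal X|+m-1$ parameters. On a dense open set of parameters, $\Sigma-\Sigma_0$ is positive semidefinite and nonzero. At any such parameter where the span of the scores contains the centred functions of $V$, also $\operatorname{tr}(J_D\Sigma_0)<\operatorname{tr}(J_D\Sigma)$.*

**Proof** The efficient set is closed by Proposition 2 and has empty interior by Theorem 1. For the last claim, $J_D$ is positive definite on the $w$ block and zero elsewhere. Equality of the traces would thus make the $w$ components of $J^{-1}(\psi-\Pi\psi)$ vanish. The $u$ components of $\psi-\Pi\psi$ vanish by hypothesis, and the $(w,w)$ block of $J^{-1}$ is invertible. Hence $\psi=\Pi\psi$, a contradiction. $\square$

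The extra hypothesis holds when the model has a free log-linear parameter for each input feature. For such models, the lower bound therefore applies even if only the classifier $w$ has to be estimated efficiently.

**Models without smoothness.** One might hope to escape Theorem 1 with a singular or constrained model. Let $\Delta$ be the set of positive distributions on $\mathcal X\times\{0,1\}$, and let $S$ be any subset that is closed in $\Delta$. Call $q\in S$ the *fit* of $p\in\Delta$ if it is the unique maximizer of $\sum p\log q$ over $S$.

**Definition 3** The set $S$ *reproduces* the interpolation on an open set $O\subset\Delta$ if there is a map $\vartheta$ on $S$ such that $\vartheta(q)=\theta^*_\lambda(p)$ whenever $p\in O$ has fit $q$.

This asks only for agreement of limits. Indeed, suppose that $\vartheta$ is continuous and that $\hat q_n\in S$ maximizes the log-likelihood up to $o(n)$. A maximum a posteriori estimator with a fixed, positive, bounded prior density is of this kind. Then $\hat q_n$ converges to the fit of $p$ whenever the fit exists. So Definition 3 holds if $\vartheta(\hat q_n)-\hat\theta_\lambda\to0$ in probability under each $p\in O$.

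For $q\in\Delta$, let $\mathcal L(q)$ consist of the distributions in $\Delta$ whose log-odds $\beta$ differ from those of $q$ by an element of $V$. It is a manifold of dimension $|\mathcal X|+m-1$, on which the input distribution is arbitrary.

**Theorem 2** (*arbitrary closed models*) *If $S$ reproduces the interpolation on $O$, then for every $q\in S\cap O$ it contains a neighbourhood of $q$ in $\mathcal L(q)$. If $O=\Delta$, it contains all of $\mathcal L(q)$, and the fit of any $p$ has exactly the input distribution of $p$.*

**Proof** A vector $a$ is an *exterior normal* to a closed set $F$ at $f\in F$ if, for some $\varepsilon>0$, the open ball with centre $f+\varepsilon a$ and radius $\varepsilon|a|$ misses $F$. Bony's theorem [16, Théorème 2.1] states the following. If a locally Lipschitz field on an open set is orthogonal there to all exterior normals of $F$, then any of its integral curves in that open set that meets $F$ stays in $F$.

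Take $F=\{\log q+t:q\in S,\ t\in\mathbb R\}$, which is closed, and define the open set $\hat O$ from $O$ in the same way. Let $a$ be an exterior normal at $\log q$, where $q\in S\cap O$. For some $C$,

$$\langle a,\delta\rangle\le C\min(|\delta|^2,|\delta|)\qquad\text{whenever }\log q+\delta\in F.$$

Small constant functions $\delta$ of both signs give $\sum a=0$. So $p=q+\varepsilon a$ belongs to $O$ for small $\varepsilon>0$. For $q'\in S$ and $\delta=\log q'-\log q$,

$$\sum p\,\delta=-\sum q\,(e^\delta-1-\delta)+\varepsilon\langle a,\delta\rangle\le(\varepsilon C-C')\min(|\delta|^2,|\delta|),$$

where $C'>0$ depends only on $q$. For small $\varepsilon$, then, $q$ is the fit of $p$. It is also its own fit, so $\theta_\lambda^*(p)=\vartheta(q)=\theta_\lambda^*(q)$. Subtracting equations (5) for $p$ and $q$ shows that $a$ is orthogonal to $v(x)$ and to $(c-\kappa\sigma(w(x)))v(x)$ for all $v\in V$.

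By Bony's theorem, the flows of $U_v$ and $W_v$ within $\hat O$ preserve $F$. Restrict these fields to the intersection of $\hat O$ with the affine space $\log q+(\mathbb R^{\mathcal X}\times V)$. By Proposition 3 and the orbit theorem, their orbits are open in this intersection, and so they are its connected components. This proves both inclusions.

Finally, when $O=\Delta$, the fit $q$ of $p$ maximizes $\sum p\log q$ over $\mathcal L(q)$, which forces $q_X=p_X$. $\square$

Two features of the hypotheses matter. A prior depending on $n$ could simply cancel the $n$th power of the normalizing constant of $e^{\ell_\theta}$. Also, agreement is required near a distribution of the model itself. This prevents the model from storing its missing mass on an outcome that is never observed.

## 4 The Gaussian example

We turn to the classifier (2), which is used for $d=2$ in the simulations of [8].

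**An exact model at $\lambda=2/3$.** Let $G_0=\frac12\delta_0+\frac12\mathcal N(0,\frac12I)$, and define

$$q_\theta(dx,c)=\frac{e^{3c\,\theta\cdot x-|\theta|^2}}{2\cosh(\theta\cdot x)}\,G_0(dx).\tag{11}$$

Since $\cosh3t/\cosh t=2\cosh2t-1$, its total mass is

$$e^{-|\theta|^2}\Big[\tfrac12+\tfrac12\big(2e^{|\theta|^2}-1\big)\Big]=1 .$$

Its log-density equals $3\ell_\theta$ with $\lambda=2/3$, up to a constant. So (11) is a regular model whose ML estimator is $\hat\theta_{2/3}$ on every sample.

To exclude all other weights we need a fact about Dirichlet polynomials. Its proof uses Bohr's classical method of twisting by multiplicative characters.

**Lemma 2** *For $j\ge3$, the function $D(\zeta)=\sum_{l=1}^j(-1)^{j-l}\,l^\zeta$ has a zero with $\operatorname{Re}\zeta>0$.*

**Proof** Suppose not. For a completely multiplicative function $\chi$ of modulus one, put $D_\chi(\zeta)=\sum_l(-1)^{j-l}\chi(l)l^\zeta$. By Kronecker's theorem, $D_\chi$ is a locally uniform limit of vertical translates of $D$. By Hurwitz's theorem, it has no zero in the half-plane either.

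Give $\chi$ independent uniform values at the primes. Then $M(\zeta)=\mathbb E\log|D_\chi(\zeta)|$ is harmonic and depends only on $t=\operatorname{Re}\zeta$, so it is affine in $t$. Its behaviour as $t\to\infty$ gives $M(t)=t\log j$.

By Bertrand's postulate there is a prime $p\in(j/2,j]$. Write $D_\chi(t)=\pm\chi(p)p^t+H_\chi(t)$, where $H_\chi$ does not involve $\chi(p)$. Averaging over $\chi(p)$ with Jensen's formula gives

$$t\log j=\mathbb E\log\max\big(p^t,|H_\chi(t)|\big).$$

Letting $t\downarrow0$ gives $|H_\chi(0)|\le1$ almost surely. But $\mathbb E|H_\chi(0)|^2=j-1\ge2$ by orthogonality. $\square$

**Theorem 3** (*Gaussian classifier*) *Let $d\ge2$ and $0<\lambda<1$. A regular model that realizes the interpolation exists if and only if $\lambda=2/3$. Even for this weight, no such model has a Lebesgue density in $x$.*

**Proof** Model (11) proves existence. Conversely, take the fields $\xi_a$ of Proposition 2 on an open set of efficient parameters. By (3), $\xi_a\theta=\Gamma a$, where $\Gamma=J^{-1}K$. Both $J$ and $K$ are positive definite, the latter by full support. So $\eta\mapsto\theta(\eta)$ is a submersion, and we may shrink the open set so that $\theta\ne0$ on it.

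*Step 1: the fields commute.* Put $T=\tanh(\theta\cdot z)$. By (2),

$$[\xi_a,\xi_b]f=-\kappa(1-T^2)P_{ab}(z)-\lambda(b\cdot\Gamma a-a\cdot\Gamma b),\tag{12}$$

where $P_{ab}(z)=(\Gamma a\cdot z)(b\cdot z)-(\Gamma b\cdot z)(a\cdot z)$.

Suppose that a field $\xi$ satisfies $\xi f=\sum_{i\le k}p_iT^i$, where $k\ge2$ and the $p_i$ are polynomials in $z$ with coefficients smooth in $\eta$. Since $\xi_aT=(1-T^2)(\Gamma a\cdot z)$, the function $[\xi_a,\xi]f$ has the same form, with top term $-k(\Gamma a\cdot z)p_kT^{k+1}$.

If $P_{ab}\neq0$ at some $\eta$, the span of the scores at $\eta$ therefore contains polynomials in $T$ of every degree $k\ge2$. They are linearly independent, because $T$ is transcendental over the polynomials in $z$. This contradicts $N<\infty$.

Hence $P_{ab}=0$. For linearly independent $a$ and $b$, this forces $a\cdot z$ to divide $\Gamma a\cdot z$. Since $d\ge2$, every nonzero vector is an eigenvector of $\Gamma$. So $\Gamma=I/\alpha$ for a positive function $\alpha(\eta)$. Now (12) vanishes, and $[\xi_a,\xi_b]=0$ by linear independence of the scores. Applying this bracket to $\theta$ gives $(\xi_a\alpha)b=(\xi_b\alpha)a$, and thus $\xi_a\alpha=0$.

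*Step 2: a normalization identity.* The commuting flows through a parameter $\eta_0$ sweep out a submodel on which $\alpha$ is constant, $\theta$ is a coordinate, and $\nabla_\theta f=\alpha\psi_\theta$. Let $\theta_0=\theta(\eta_0)$ and $G=e^{-\alpha\ell_{\theta_0}}q_{\eta_0}$. The measure $G$ has all exponential moments, and $\int e^{\alpha\ell_\theta}dG=1$ for $\theta$ near $\theta_0$. Along the ray through $\theta_0$, with $y=z\cdot\theta_0/|\theta_0|$, this reads

$$\int g(sy)\,dG=e^{\lambda\alpha s^2/2},\qquad g(t)=e^{\alpha t}(\cosh t)^{-\kappa\alpha},\tag{13}$$

for $s$ near $|\theta_0|$.

In the sector $|\arg s|<\pi/4$, the quantity $|1+e^{-2s|y|}|$ is bounded away from zero. So $g(sy)$ is holomorphic there and is bounded by $Ce^{C|s||y|}$. Both sides of (13) are thus holomorphic in the sector, and (13) holds for all $s>0$.

The derivatives of $g$ grow at most exponentially on $\mathbb R$, so we can differentiate (13) at $s=0$ to any order. Every even derivative of the right side is positive. Consequently all even Taylor coefficients of

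$$g_+(t)=\tfrac12\big(g(t)+g(-t)\big)=\cosh(\alpha t)\,(\cosh t)^{-\kappa\alpha}$$

are positive, and its odd coefficients are zero.

*Step 3: $1/\kappa$ is an odd integer.* By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence has a singularity on the positive axis. The function $g_+$ has none, so it is entire.

As $t\to i\pi/2$, it behaves like a nonzero multiple of $(t-i\pi/2)^{k-\kappa\alpha}$, where $k\in\{0,1\}$ is the order of vanishing of $\cosh\alpha t$ at that point. The exponent must be a nonnegative integer. Hence $k=1$ and $\kappa\alpha=1$. So $\alpha=1/\kappa=2j+1$ for some integer $j\ge1$, and $\lambda\alpha=2j$.

*Step 4: $j=1$.* We now have

$$g_+(t)=(-1)^j+2\sum_{l=1}^j(-1)^{j-l}\cosh(2lt).$$

The entire functions $\int g_+(sy)\,dG$ and $e^{js^2}$ have the same Taylor coefficients, so they are equal. In particular $G$ has mass one. Let $Y$ have the symmetrized law of $y$ under $G$. Taking $s$ imaginary and inverting Fourier transforms gives

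$$(-1)^j\delta_0+2\sum_{l=1}^j(-1)^{j-l}\operatorname{Law}(2lY)=\mathcal N(0,2j).\tag{14}$$

If $j$ is even, the left side has mass one at the origin, which is impossible. So $j$ is odd, and the mass at the origin gives $\Pr(Y=0)=\frac12$. Thus $q_{\eta_0}$ gives positive probability to a hyperplane and has no Lebesgue density.

Finally, integrate $|t|^\zeta$ against (14), for $\operatorname{Re}\zeta>0$:

$$2^{\zeta+1}D(\zeta)\,\mathbb E|Y|^\zeta=\mathbb E\,|\mathcal N(0,2j)|^\zeta .$$

The right side is a nonzero multiple of the Gamma function at $(\zeta+1)/2$, so it never vanishes. Lemma 2 then excludes $j\ge3$. Therefore $j=1$ and $\lambda=2/3$. $\square$

Here $J_D$ is positive definite. So for $d\ge2$ and $\lambda\ne2/3$, Proposition 2 gives $\operatorname{tr}(J_D\Sigma_0)<\operatorname{tr}(J_D\Sigma)$ on a dense open subset of every regular model, however many parameters it has.

## 5 Conclusion

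The objection of [7] and the reply of [8] have a quantitative resolution. In the finite case the interpolation estimator does come from a likelihood, but only in a model that locally places no restriction on the inputs. For Naive Bayes this takes exponentially many parameters. For the symmetric Gaussian classifier in dimension at least two, a regular model exists at a single interior weight.

Our lower bounds concern two classes and a weight that is fixed in advance. They do not cover weights that depend on the data or tend to zero with $n$. In the finite case they concern the full parameter vector, and extend to the classifier alone under the hypothesis of Corollary 1. Removing that hypothesis, and measuring the size of the variance reduction, remain open.

## References

[1] B. Efron. The efficiency of logistic regression compared to normal discriminant analysis. *JASA*, 70:892–898, 1975.

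[2] A. Y. Ng and M. I. Jordan. On discriminative vs. generative classifiers: a comparison of logistic regression and naive Bayes. In *NIPS 14*, 2002.

[3] P. Liang and M. I. Jordan. An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. In *ICML*, 2008.

[4] G. Bouchard and B. Triggs. The tradeoff between generative and discriminative classifiers. In *COMPSTAT*, 2004.

[5] A. McCallum, C. Pal, G. Druck, and X. Wang. Multi-conditional learning: generative/discriminative training for clustering and classification. In *AAAI*, 2006.

[6] T. P. Minka. Discriminative models, not discriminative training. Technical report, Microsoft Research, 2005.

[7] J. A. Lasserre, C. M. Bishop, and T. P. Minka. Principled hybrids of generative and discriminative models. In *CVPR*, 2006.

[8] G. Bouchard. Bias-variance tradeoff in hybrid generative-discriminative models. In *ICMLA*, 2007.

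[9] P. Liang, F. Bach, G. Bouchard, and M. I. Jordan. Asymptotically optimal regularization in smooth parametric models. In *NIPS 22*, 2009.

[10] I. Dæhlen, N. L. Hjort, and I. Hobæk Haff. The asymptotic effect of tuning parameters. arXiv:2603.27679, 2026.

[11] M. Duerinckx, C. Ley, and Y. Swan. Maximum likelihood characterization of distributions. *Bernoulli*, 20:775–802, 2014.

[12] M. van der Laan and S. Gruber. One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *Int. J. Biostatistics*, 12:351–378, 2016.

[13] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan*, 18:398–404, 1966.

[14] H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. AMS*, 180:171–188, 1973.

[15] A. A. Agrachev and Y. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

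[16] J.-M. Bony. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Ann. Inst. Fourier*, 19:277–304, 1969.

[17] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
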